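# How Few Measurements Does Cyclic Causal Discovery Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a cyclic causal graph from noisy linear measurements assume at least as many measurements as variables. We determine how far this can be relaxed for linear Gaussian systems on $d$ nodes, with a known generic measurement matrix, unknown noise variances and one intervention per node. For $d\ge14$, a generic fully connected system is identifiable from $p$ measurements if and only if $p>d-\sqrt{2d}$. For an arbitrary graph, the number needed by the sparsity-penalized likelihood is within $\sqrt{2d}$ of the generic matrix completion rank of its adjacency pattern. Sparse systems therefore need very few. Seven measurements suffice for every planar graph, whatever its size, degrees and feedback loops.

## 1 Introduction

The variables of a causal system are often seen only through an instrument that mixes them and adds noise. RECLAIM (Sethuraman and Fekri, 2026) learns cyclic graphs in this situation. It observes $Y=AX+\varepsilon$ for a known $p\times d$ matrix $A$, intervenes on every node, and maximizes a likelihood with a penalty on the number of edges.

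That framework requires $p\ge d$, on the ground that identification is otherwise ill-posed. When $p<d$, the law of $Y$ indeed fails to determine the law of $X$. However, all the experiments share one mechanism, and together they may determine it. We ask how many measurements this takes.

Counting parameters gives the wrong answer. A linear Gaussian system has $d^2$ parameters, and $d+1$ experiments supply about $dp^2/2$ covariances, which suggests $p\approx\sqrt{2d}$. We show that $\sqrt{2d}$ is instead the number of measurements that can be *removed*. The experiments reveal the action of the structural matrix on $p$ vectors from the left and $p$ vectors from the right, and only $2d$ further numbers. This ties the problem, for every graph, to low-rank matrix completion.

### 1.1 Related Works

**Causal discovery from indirect measurements.** Directly observed linear cyclic models are identified by one intervention per node (Hyttinen et al., 2012). Squires et al. (2023) treat acyclic models under unknown injective mixing. Like us, they exploit the low rank of the change caused by an intervention. The closest result with $p<d$ is that of Leyes Carreno et al. (2024). They identify acyclic *non-Gaussian* models from $p\ge2$ unknown mixtures, and show that non-Gaussianity is needed in their setting. We settle the Gaussian case when the mixing is known, and allow cycles and measurement noise.

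**Networks with few sensors.** Hendrickx et al. (2019) characterize identifiability of a dynamical network with known graph from a subset of its nodes. There the number of sensors must be at least the largest out-degree. In our setting the graph is unknown, and large degrees are no obstacle.

**Matrix completion.** The generic completion rank, its description by stresses and its relation to graph cores are developed by Singer and Cucuringu (2010), Király et al. (2015), Kalai et al. (2016) and Bernstein et al. (2020). Gross and Sullivant (2018) use a symmetric analogue to bound sample sizes for undirected graphical models. We know of no earlier link to interventional data.

### 1.2 Contributions

- We find the exact threshold $p>d-\sqrt{2d}$ for the complete graph, and show that no graph needs more than one further measurement.
- For every directed graph, we locate the threshold within $\sqrt{2d}$ of a completion rank. The complete graph shows that this error term is sharp up to an additive constant.
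- We give an upper bound that is independent of $d$ and of the maximum degrees. It is within one of optimal for long bidirected bands.

**Organization.** Section 2 defines the model. Section 3 states the results, Section 4 applies them, and Section 5 discusses their scope. Full proofs are in the appendices.

## 2 Problem Setup

### 2.1 Structural Causal Model

Let $\mathcal G$ be a directed graph on $[d]$ without self-loops, with $|\mathcal G|$ edges. The latent variables satisfy
$$X=BX+Z,\qquad Z\sim\mathcal N(0,\Omega).$$
Here $\Omega$ is positive diagonal, and $B_{ij}=0$ unless $j\to i$. As in RECLAIM, the mechanism is contractive: $\|B\|<1$. Put
$$K=\Omega^{-1/2}(I-B),\qquad R=K^{-1},\qquad \Sigma=RR^\top .$$
The matrix $K$ determines $(B,\Omega)$. It ranges over an open subset of the matrices supported on the *pattern*
$$P=\{(i,i):i\in[d]\}\cup\{(i,j):j\to i\}.$$
Contractivity gives $R_{ii}>0$.

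**Interventions.** Experiment $0$ is observational. Experiment $i\in[d]$ replaces the $i$th equation by $X_i=C$, where $C\sim\mathcal N(0,\tau^2)$ is independent of $Z$ and $\tau>0$ is known.

### 2.2 Measurement System

In each experiment we observe $Y=AX+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,D)$. The matrix $A=[a_1,\dots,a_d]\in\mathbb R^{p\times d}$ is known. The positive diagonal matrix $D$ is unknown and common to all experiments. A *model* is a pair $\theta=(K,D)$, and $\Theta_{\mathcal G}$ is the set of models supported on $\mathcal G$. "Generic" means outside a Lebesgue-null set.

**Goal.** We say that $p$ measurements *identify* $\mathcal G$ if, for generic $A$ and $\theta\in\Theta_{\mathcal G}$, no other model with at most $|\mathcal G|$ edges gives the same $d+1$ laws of $Y$. The competing model may have any graph and need not be generic. Adding rows to $A$ preserves this property. *We seek the least such $p$, denoted $p^*(\mathcal G)$.*

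This is the property that the penalized population likelihood needs. On a compact parameter set containing the truth, and for a small enough penalty, its maximizers are the sparsest models that reproduce the laws. For the complete graph, it is ordinary generic identifiability.

The rescaling $(A,K,\tau)\mapsto(\lambda A,\lambda K,\tau/\lambda)$ preserves all the laws. Generic statements therefore do not depend on $\tau$, and each proof may choose its value.

## 3 The Measurement Threshold

### 3.1 What the Experiments Reveal

Let $S_i$ be the covariance of $Y$ in experiment $i$. Define
$$U=AR=[u_1,\dots,u_d],\qquad V=A\Sigma=[v_1,\dots,v_d],\qquad c_i=\tau^2+\Sigma_{ii}.$$

**Proposition 1.** *We have $S_0=UU^\top+D$ and*
$$S_i-S_0=u_iw_i^\top+w_iu_i^\top,\qquad w_i=\frac{c_i\,u_i}{2R_{ii}^2}-\frac{v_i}{R_{ii}}.\tag{1}$$
*Moreover,*
$$UK=A,\qquad VK^\top=U,\qquad VA^\top=UU^\top.\tag{2}$$

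The proof is in Appendix A. The data thus depend on $K$ only through $U$, $V$ and the $2d$ numbers $R_{ii},\Sigma_{ii}$. Given $U$ and $V$, the equations (2) are linear in $K$.

### 3.2 Completion Rank

The homogeneous solutions of (2) form the space of *stresses*
$$\mathcal S(U,V)=\{E\text{ supported on }P:\ UE=0,\ EV^\top=0\}.$$
Let $\rho=\rho(\mathcal G)$ be the least $p$ for which this space is zero for generic, unconstrained $U,V\in\mathbb R^{p\times d}$. This is the *generic completion rank* of $P$: the least rank of a complex matrix with prescribed generic entries on $P$.

**Proposition 2.** *If $p\le\rho$, then $\dim\mathcal S(U,V)\ge(\rho-p)^2$ for all $U,V\in\mathbb R^{p\times d}$.*

The proof, in Appendix A, uses an argument on locally dependent operators that goes back to Amitsur (see Brešar and Šemrl, 1999). A related square-root law for two-sided matrix queries appears in Amsel et al. (2025).

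We also use a combinatorial parameter. The *degeneracy* $k=k(\mathcal G)$ is the least integer with the following property: for every nonempty set of edges, some node is the head of between $1$ and $k$ of them, or the tail of between $1$ and $k$ of them.

### 3.3 Arbitrary Graphs

**Theorem 3.** *Let $q=\lceil\sqrt{2d}\rceil+1$. Every graph satisfies:*

*(a) $p^*\ge\rho-\sqrt{2d}$. If $1\le p<\rho-\sqrt{2d}$, then for some subgraph of $\mathcal G$ the sparsest fit has the wrong edges on a nonempty open set of $(A,\theta)$.*

*(b) $p^*\le\max\{\rho,q\}+1$.*

*(c) $p^*\le k+2\le2\rho+1$.*

*In particular, $|p^*-\rho|\le\sqrt{2d}$ whenever $d\ge8$.*

*Proof (sketch).* Below the bound in (a), the stresses have more than $2d$ dimensions, so the $2d$ remaining numbers cannot detect them all. For (b) and (c), we show that the differential of $\theta\mapsto(S_0,\dots,S_d)$ is injective. Only finitely many competitors then remain, and one more measurement removes them. Appendix B gives the full proof.

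### 3.4 The Exact Worst Case

The complete graph, with both edges between every pair of nodes, has $\rho=d$. Here all $2d$ extra numbers are informative.

**Theorem 4.** *Let $d\ge14$.*

*(a) The complete graph is identified by $p$ measurements if and only if $p>d-\sqrt{2d}$.*

*(b) Every graph satisfies $p^*\le\lceil d-\sqrt{2d}\,\rceil+1$.*

*Proof (sketch).* The data determine $R$ up to a block of size $(d-p)\times(d-p)$. Each node imposes one linear and one quadratic equation on this block. A dimension count gives uniqueness when $(d-p)^2<2d$, and a degree argument produces a second solution when $(d-p)^2=2d$. Appendix C gives the full proof.

## 4 Examples

| Graph | Measurements needed |
|---|---|
| Forest skeleton, reciprocal edges allowed | $p^*\le3$ |
| Planar skeleton, reciprocal edges allowed | $p^*\le7$ |
| All in-degrees, or all out-degrees, at most $s$ | $p^*\le s+2$ |
| $i\leftrightarrow j$ whenever $0<\lvert i-j\rvert\le s$, with $d>s^2$ | $s+1\le p^*\le s+2$ |
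| Any graph with $m$ edges | $p^*\le\sqrt m+2$ |
| Any acyclic graph | $p^*\le d/2+2$ |
| Complete acyclic graph | $p^*\ge d/2-\sqrt{2d}$ |
| Complete graph on $50$ nodes | $p^*=41$ |

**Upper bounds.** The first four families have $k$ at most $1$, $5$, $s$ and $s$. If $k\ge1$, some nonempty edge set has all its nonzero in-degrees and out-degrees at least $k$, so $k^2\le m$. In an acyclic graph, the last tail of that set precedes at least $k$ nodes. The set therefore has between $k$ and $d-k$ tails, and $k\le d/2$.

**Lower bounds.** The band has $(2s+1)d-s(s+1)+p$ parameters. By (1), the data have dimension at most $(2p-1)d+p(p+1)/2$, which is smaller when $p=s$ and $d>s^2$. The pattern of the complete acyclic graph contains a full square block of side $\lceil d/2\rceil$, so $\rho\ge d/2$.

Allowing feedback thus raises the worst-case requirement from about $d/2$ to about $d$.

## 5 Discussion and Conclusion

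For linear Gaussian systems, the number of measurements is governed by the completion rank of the graph. The lower bounds in Theorems 3 and 4 preserve $(U,V,\operatorname{diag}R,\operatorname{diag}\Sigma,D)$. They therefore hold even if $D$ is known and the single-node interventions have arbitrary distributions with recorded values.

Our upper bounds compare the truth with linear Gaussian competitors. They concern exact laws, and give no bound on sample size or running time. Natural next questions are whether $p^*\le\rho+O(1)$ also holds when $\rho<\sqrt{2d}$, and how the threshold falls under multi-node interventions.

## Appendix A: Proofs of the Propositions

**Proof of Proposition 1.** Put $n_i=Re_i/R_{ii}$. Its $i$th entry is $1$, and $Kn_i$ is a multiple of $e_i$. Hence $X+(C-X_i)n_i$ solves the system of experiment $i$. Its covariance $\Sigma^{(i)}$ satisfies
$$\Sigma^{(i)}-\Sigma=c_in_in_i^\top-n_i(\Sigma e_i)^\top-(\Sigma e_i)n_i^\top,\qquad \Sigma^{(i)}e_i=\tau^2n_i.\tag{3}$$
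Multiplying by $A$ and $A^\top$ gives (1). The other identities follow from the definitions. ∎

**Proof of Proposition 2.** Let $s(a,b)$ be the minimum, and hence generic, dimension of $\mathcal S(U,V)$ when $U$ has $a$ rows and $V$ has $b$ rows. Fix a space $\mathcal S$ attaining it. Choose $y$ to maximize $n=\dim\mathcal Sy$, and let $E_1y,\dots,E_ny$ be a basis of $\mathcal Sy$.

Suppose $E\in\mathcal S$ and $Ey=0$. For any $z$ and $\epsilon\ne0$, the vectors
$$E_1(y+\epsilon z),\ \dots,\ E_n(y+\epsilon z),\ Ez$$
lie in $\mathcal S(y+\epsilon z)$, so they are dependent. Letting $\epsilon\to0$ gives $Ez\in\mathcal Sy$.

Thus appending $y^\top$ to $V$ lowers the dimension by $n$, and all surviving stresses have range in one $n$-dimensional space. Appending $n$ suitable rows to $U$ removes them, so $s(a+n,b+1)=0$. Since $s(\rho-1,\rho-1)\ge1$, we must have $a+n\ge\rho$ whenever $b\le\rho-2$. This and the transposed argument give
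$$s(a,b)-s(a,b+1)\ge\rho-a\quad(b\le\rho-2),$$
$$s(a,b)-s(a+1,b)\ge\rho-b\quad(a\le\rho-2).$$
Hence $s(t,t)-s(t+1,t+1)\ge(\rho-t)^2-(\rho-t-1)^2$ for $t\le\rho-2$. Sum over $t\ge p$ and use $s(\rho-1,\rho-1)\ge1$. ∎

## Appendix B: Proof of Theorem 3

The *data map* is $\theta\mapsto(S_0,\dots,S_d)$ on $\Theta_{\mathcal G}$. Call $(\mathcal G,p)$ *regular* if its differential is injective for generic $(A,\theta)$. We use two standard facts.

- A homogeneous linear system whose coefficients are rational in $(A,K)$ has only the zero solution generically, provided this holds at one point. So if $(\mathcal G,p)$ is not regular, the differential is nowhere injective.
- In that case generic fibers have positive dimension, by the constant rank theorem, and $p$ measurements do not identify $\mathcal G$.

Dots denote derivatives along a tangent vector, with $A$ fixed and $E=\dot K$. By (2), $\dot U=\dot V=0$ if and only if $E\in\mathcal S(U,V)$.

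### B.1 Two Lemmas

The first lemma adapts the familiar principle that one extra generic measurement turns finiteness into uniqueness (see Breiding et al., 2023).

**Lemma B.1.** *If $(\mathcal G,p)$ is regular and $p\ge1$, then $p^*\le p+1$.*

*Proof.* Fix a generic $A$ with $p$ rows, and let $N=\dim\Theta_{\mathcal G}$. If $|\mathcal G'|\le|\mathcal G|$, then $\dim\Theta_{\mathcal G'}\le N$. The data values with an infinite fiber in $\Theta_{\mathcal G'}$ therefore form a semialgebraic set of dimension less than $N$. By regularity, its preimage in $\Theta_{\mathcal G}$ is null. So a generic $\theta$ has finitely many competitors.

Append a generic row $a^\top$. A surviving competitor, marked by primes, satisfies
$$a^\top(\Sigma'^{(i)}-\Sigma')a=a^\top(\Sigma^{(i)}-\Sigma)a,\qquad A(\Sigma'-\Sigma)a=0.$$
The finite list of competitors does not depend on $a$, so these equations must hold identically in $a$. Thus $W=\Sigma'-\Sigma$ equals $\Sigma'^{(i)}-\Sigma^{(i)}$ for every $i$, and $AW=0$. By (3), $We_i=\tau^2(n_i'-n_i)$.

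Generically $\Sigma^{(i)}-\Sigma\ne0$, because its $(i,i)$ entry is $\tau^2-\Sigma_{ii}$. By (3) for the competitor, this matrix has the form $n_i'z^\top+zn_i'^\top$, so its range contains $n_i'$. By (3) for the truth, its range lies in $\operatorname{span}(n_i,\Sigma e_i)$. The vector $n_i'-n_i$ has $i$th entry zero, so it is a multiple of $\Sigma e_i-\Sigma_{ii}n_i$.

A generic $A$ annihilates this last vector only if it is zero. Hence $n_i'=n_i$ and $W=0$. Normalizing the rows of $[n_1,\dots,n_d]^{-1}$ to have unit diagonal gives $I-B$. So $B'=B$, and then $\Omega'=\Omega$ and $D'=D$. ∎

**Lemma B.2.** *Let $p\ge2$, or let $\mathcal G$ have no edges. For generic $(A,\theta)$, every vector in the kernel of the differential satisfies*
$$\dot u_i=t_iu_i,\qquad \dot v_i=(\eta_i-t_i)\Big(v_i-\frac{c_iu_i}{R_{ii}}\Big)+\frac{\dot\Sigma_{ii}}{2R_{ii}}u_i\tag{4}$$
*for some scalars $t_i$, where $\eta_i=\dot R_{ii}/R_{ii}$. If $\binom p2\ge d$, then all $t_i=0$.*

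*Proof.* Given $R$, the matrix $U=AR$ is generic, and $v_i=\sum_lR_{il}u_l$.

If $i$ has a parent, then $u_i$ and $w_i$ are generically independent. Differentiate (1) and expand in a basis that starts with $u_i,w_i$. This gives $\dot u_i=t_iu_i$ and $\dot w_i=-t_iw_i$.

If $i$ has no parent, then $w_i=\kappa_iu_i$ throughout $\Theta_{\mathcal G}$, where $\kappa_i=(\tau^2-\Sigma_{ii})/(2R_{ii}^2)$ is generically nonzero. Setting the derivative of $\kappa_iu_iu_i^\top$ to zero gives the same two equations.

Substituting the definition of $w_i$ yields (4). Finally, $\dot S_0=0$ says that $\sum_it_iu_iu_i^\top$ is diagonal. The off-diagonal parts of $d\le\binom p2$ generic matrices $u_iu_i^\top$ are independent, so $t=0$. ∎

In the regularity proofs below it suffices to show $E=0$, since $\dot S_0=0$ then gives $\dot D=0$.

### B.2 Part (c)

Let $p=k+1$. We show that the linear system (4) in $(E,t)$ has only the zero solution at $K=I$, when the columns of $A$ are in general position. At this point
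$$U=V=A,\qquad \dot U=-AE,\qquad \dot V=-A(E+E^\top).$$
So (4) puts both $AEe_i$ and $AE^\top e_i$ in $\operatorname{span}(a_i)$.

If $E$ is not diagonal, some row or column has between $1$ and $k$ nonzero off-diagonal entries. This gives a dependence among at most $k+1$ columns of $A$, which is impossible. So $E$ is diagonal and $t_i=\eta_i=-E_{ii}$. The second equation in (4) now reads $-2E_{ii}a_i=-E_{ii}a_i$, so $E=0$ and $t=0$. Lemmas B.2 and B.1 give $p^*\le k+2$.

Suppose some nonempty set of $m$ edges has all its nonzero in-degrees and out-degrees at least $2\rho$. It occupies at most $m/\rho$ rows and columns in total. With $\rho$ rows in $U$ and $V$, a stress supported on it is subject to at most $m$ equations. These are dependent, since $(UE)V^\top=U(EV^\top)$. A nonzero stress therefore exists, contradicting the definition of $\rho$. Hence $k\le2\rho-1$.

### B.3 Part (b)

Let $p=\max\{\rho,q\}$, so that $\binom p2\ge d$. We first establish two generic properties.

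*(i) $\mathcal S(U,V)=0$, although $U$ and $V$ are linked by (2).* Choose $U^\circ,V$ with $\mathcal S(U^\circ,V)=0$ and the columns of $V$ in general position. For each row $i$ of $P$ with more than $p$ entries, choose that row of $K$ so that $\sum_jK_{ij}v_j=u_i^\circ$.

Any $E$ supported on $P$ with $EV^\top=0$ vanishes on all the other rows. Hence $\mathcal S(VK^\top,V)=\mathcal S(U^\circ,V)=0$. This is a Zariski-open condition on $(V,K)$, and the change of variables $A=VK^\top K$ is birational.

*(ii) The matrices $u_ia_i^\top$ are independent.* At $K=I$ they equal $a_ia_i^\top$, and these are generically independent.

By Lemma B.2, a kernel vector at a generic point solves the following system in $(E,s)$, where $s_i$ is the coefficient of $u_i$ in the second equation of (4):
$$\dot U=0,\qquad \dot v_i=s_iu_i+c_i^{-1}\big(\tfrac12\dot\Sigma_{ii}-R_{ii}s_i\big)v_i.\tag{5}$$
Fix $(A,K)$ satisfying (i) and (ii), and let $\tau\to\infty$. The limiting system is $\dot U=0$, $\dot v_i=s_iu_i$. The last identity in (2) gives $\sum_is_iu_ia_i^\top=0$. So $s=0$ by (ii), and then $E=0$ by (i).

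Hence (5) has only the zero solution at this point for some large finite $\tau$, and therefore generically. The pair $(\mathcal G,p)$ is regular, and Lemma B.1 applies.

### B.4 Part (a)

Let $p<\rho-\sqrt{2d}$. By Proposition 2, $\dim\mathcal S(U,V)>2d$ at every point. Some nonzero stress therefore has $\dot R_{ii}=\dot\Sigma_{ii}=0$ for all $i$. By Proposition 1 it lies in the kernel of the differential, with $\dot D=0$. So $(\mathcal G,p)$ is not regular.

Let $\mathcal G_0$ be a minimal non-regular subgraph on the same nodes. The empty graph is regular by B.2, so $\mathcal G_0$ has an edge $e$. Take a point of the hypersurface $\Theta_{\mathcal G_0-e}$ at which the differential along that hypersurface is injective.

Near this point, the differential on $\Theta_{\mathcal G_0}$ has a one-dimensional kernel transverse to the hypersurface. Apply the constant rank theorem to $(A,\theta)\mapsto(A,S_0,\dots,S_d)$. Every nearby fiber meets the hypersurface, so every nearby model is reproduced without the edge $e$.

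Finally, (b) and (c) give
$$p^*-\rho\le\max\big\{1,\ \min(\rho+1,\,q+1-\rho)\big\}\le\frac{q+2}2,$$
which is at most $\sqrt{2d}$ for $d\ge8$. ∎

## Appendix C: Proof of Theorem 4

Write $r=d-p$ and assume $1\le r\le\sqrt{2d}$. Since $d\ge14$,
$$p(p-1)\ge4d,\qquad 2r\le d,\qquad r^2+7r-6<4d.\tag{6}$$
For the last inequality, the left side is at most $54$ if $r\le5$, equals $72$ if $r=6$, and is less than $2r^2$ if $r\ge7$. The only exception is thus $(r,d)=(6,18)$. We use that inequality only when $r^2<2d$, which excludes this case. Take $\tau\ne1$.

Let the columns of $L\in\mathbb R^{d\times r}$ be an orthonormal basis of $\ker U$, and put
$$y_i=L^\top e_i,\qquad x_i=L^\top R^\top e_i.$$
A matrix $R'$ has the same $U$ and $V$ as $R$ exactly when $R^{-1}R'-I$ is annihilated by $U$ on the left and by $U^\top$ on the right. Equivalently, $R'=R(I+LHL^\top)$ for an $r\times r$ matrix $H$. Such an $R'$ also preserves every $R_{ii}$ and $\Sigma_{ii}$ exactly when
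$$x_i^\top Hy_i=0,\qquad x_i^\top Qx_i=0\quad(i\in[d]),\qquad Q=(I+H)(I+H)^\top-I.\tag{7}$$

### C.1 An Independence Lemma

Call a node *long* if it has at least $p$ parents, and *short* otherwise.

**Lemma C.1.** *Let $A$ be generic. Let $F$ be generic among the matrices supported on edges into long nodes. At $K=I-\epsilon F$, for all small $\epsilon\ne0$:*

*(i) the matrices $u_ia_i^\top$ (all $i$) and $v_ia_i^\top$ (long $i$) are independent;*

*(ii) the matrices $u_iu_i^\top$ (all $i$) and $w_iw_i^\top$ (long $i$) are independent modulo diagonal matrices.*

*Proof.* As $\epsilon\to0$, we have $u_i\to a_i$. By (2), $(v_i-u_i)/\epsilon\to b_i=\sum_lF_{il}a_l$, which is an arbitrary vector when $i$ is long. Also $w_i=\kappa_iu_i-(v_i-u_i)/R_{ii}$ with $\kappa_i\to(\tau^2-1)/2\ne0$.

For long $i$, the two pairs therefore span planes converging to
$$\operatorname{span}(a_ia_i^\top,\ b_ia_i^\top)\quad\text{and}\quad\operatorname{span}(a_ia_i^\top,\ a_ib_i^\top+b_ia_i^\top).$$
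Both claims follow if, for generic $a_i,b_i$, the $2d$ matrices $a_ia_i^\top$ and $a_ib_i^\top+b_ia_i^\top$ are independent modulo diagonal matrices.

Choose the pairs one at a time, as in curvilinear interpolation (Ciliberto and Miranda, 1998). Since $\binom p2\ge2d$, at each step two independent quadratic forms $g,h$ with zero diagonal annihilate the earlier matrices. The ratio $g/h$ is not constant, so $h(a)\,\partial_bg(a)\ne g(a)\,\partial_bh(a)$ for some $(a,b)$. This pair raises the rank by two. ∎

### C.2 Sufficiency in Part (a)

Let $\mathcal G$ be complete and $r^2<2d$. Every node is long, so both conclusions of Lemma C.1 hold for generic $(A,K)$.

**Reduction to (7).** Consider any competitor. By (1) and unique factorization of quadratic forms, $(u_i',w_i')$ is $(t_iu_i,\,w_i/t_i)$ or $(t_iw_i,\,u_i/t_i)$ for some $t_i\ne0$.

Equality of $S_0$ makes $U'U'^\top-UU^\top$ diagonal. Lemma C.1(ii) excludes the second alternative and gives $t_i^2=1$. Hence $(V'-V)A^\top=0$ by (2). Each $v_i'-v_i$ lies in $\operatorname{span}(u_i,v_i)$, so Lemma C.1(i) gives $V'=V$.

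Now compare coefficients in $v_i=c_iu_i/(2R_{ii})-R_{ii}w_i$. The coefficient of $w_i$ gives $R_{ii}'=t_iR_{ii}$, so $t_i=1$ by positivity. The coefficient of $u_i$ then gives $c_i'=c_i$. The competitor therefore comes from a solution of (7).

**Uniqueness in (7).** Use $(U,R)$ as coordinates in place of $(A,K)$. Fix a generic $U$, so that any $r$ of the $y_i$ are independent. The linear map $R\mapsto RL$ is onto, so $x=(x_1,\dots,x_d)\in\mathbb R^{rd}$ is generic.

We cover the matrices $H\ne0$ by finitely many semialgebraic families. In each family, the solutions $x$ of (7) for a fixed $H$ will have codimension greater than the dimension of the family. The union of all these solution sets is then null.

Let $J=\{i:Hy_i=0\}$ and $j=|J|\le r-1$.

1. *$Q=0$, with $J$ fixed.* Then $I+H$ is orthogonal and fixes $j$ independent vectors. The family has dimension at most $\binom{r-j}2\le\binom r2-j<d-j$. The linear equations have codimension $d-j$.

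2. *$Q\ne0$ and $\operatorname{rank}H=1$.* The family has dimension at most $2r-1<d$. The quadratic equations have codimension at least $d$.

3. *$\operatorname{rank}Q\ge3$, with $J$ fixed.* The form $Q$ vanishes on no hyperplane, so the codimension is at least $2d-j$. The family has dimension at most $r(r-j)<2d-j$.

4. *$\operatorname{rank}Q\in\{1,2\}$ and $\operatorname{rank}H\ge2$.* Such a $Q$ has at most $2r-1$ parameters and determines $I+H$ up to an orthogonal factor. So the family has dimension at most $2r-1+\binom r2$. The form $Q$ vanishes on at most two hyperplanes. Since $\operatorname{rank}H\ge2$, at most $r-1$ of the vectors $Hy_i$ lie on any one line through the origin. So all but at most $2(r-1)$ nodes contribute codimension two, and the others contribute at least one. The total $2d-2r+2$ exceeds the dimension, by the last inequality in (6).

Hence $H=0$ generically, which gives $K'=K$ and $D'=D$.

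### C.3 Necessity in Part (a)

Theorem 3(a) covers $p<d-\sqrt{2d}$. Suppose $r^2=2d$, and suppose that $p$ measurements identify the complete graph. Then the pair is regular.

Let $\Phi:\mathbb R^{r\times r}\to\mathbb R^{2d}$ send $H$ to the left sides of the $2d$ equations (7). We have
$$x_i^\top Qx_i=|(I+H)^\top x_i|^2-|x_i|^2,$$
and the $x_i$ span $\mathbb R^r$. So $\Phi$ is proper and not surjective, and its Brouwer degree is zero.

A vector $H$ in the kernel of $d\Phi(0)$ gives the vector $\dot R=RLHL^\top$ in the kernel of the differential of the data map. So $d\Phi(0)$ is generically invertible. The zero $H=0$ then has local degree $\pm1$, and $\Phi$ must have another zero.

It remains to check that this zero is a valid model. At $R=I$ we have $x_i=y_i$, so (7) gives $|H^\top y_i|^2=0$ for all $i$, and $H=0$. The zeros of $\Phi$ are bounded locally uniformly in $(U,R)$. Hence, on an open set of $(U,R)$ with $R$ near $I$, all zeros are small and define contractive models. Almost every model in this open set has a competitor, a contradiction.

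### C.4 Part (b)

Let $\mathcal G$ be arbitrary and $r=\lfloor\sqrt{2d}\rfloor$. By Lemmas B.1 and B.2, it suffices to find one point at which (4) with $t=0$ forces $E=0$. Take the points of Lemma C.1.

For short $i$ we have $v_i=u_i$. Since $\dot U=0$, (2) gives $\dot VA^\top=0$. Lemma C.1(i) then gives $\dot V=0$, together with $\dot R_{ii}=\dot\Sigma_{ii}=0$ for long $i$.

So $E$ is a stress, and $-ER=LHL^\top$ for some $H$. The rows of $E$ at short nodes vanish, because any $p$ columns of $V$ are independent. Thus
$$y_i^\top H=0\quad(i\text{ short}),\qquad x_i^\top Hy_i=x_i^\top Hx_i=0\quad(i\text{ long}).$$

Choose $L$ continuously in $\epsilon$. As $\epsilon\to0$, we have $(x_i-y_i)/\epsilon\to z_i=\sum_lF_{il}y_l$. This vector is generic for long $i$, since $p\ge r$. Assign generic $z_i$ to the short nodes as well. If nonzero solutions existed for arbitrarily small $\epsilon$, a normalized limit would satisfy
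$$y_i^\top Hy_i=y_i^\top Hz_i=0\quad(i\in[d]),\qquad\|H\|=1.\tag{8}$$

Solvability of (8) is invariant under a common invertible linear change of all the vectors. We may therefore ignore the orthonormality of $L$ and treat $(y_i,z_i)_{i\le d}$ as generic. We count dimensions as in C.2.

- Unit matrices that are skew-symmetric or of rank one form families of dimension less than $d$. For these, each node contributes codimension at least one.
- All other unit matrices form a family of dimension $r^2-1<2d$. For these, each node contributes codimension at least two. Indeed, either $H^\top y_i=0$, which has codimension at least two, or the two equations restrict $y_i$ and $z_i$ in turn.

So (8) generically has no solution. The pair $(\mathcal G,d-r)$ is regular, and $p^*\le d-r+1=\lceil d-\sqrt{2d}\,\rceil+1$. ∎
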